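\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,enumerate,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\Rsep}{\mathscr{R}_{\mathrm{sep}}}
\newcommand{\hf}{\tfrac12}

\begin{document}
\title{Broadcasting over Any Number of Relay Channels\\ with Shared Linear Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends common and private messages over one of $K$ relay channels without knowing which one is in force. For $K=2$, Behboodi and Piantanida gave an inner bound in which one relay uses Decode-and-Forward (DF) and the other uses Compress-and-Forward (CF). We derive an inner bound for every $K$ that contains theirs and allows a further form of cooperation. The source and a relay apply the same linear checks to different sequences, and the destination decodes only the sum of these sequences. The bound is the private-message capacity region of a class of additive channels over finite fields. On one such channel its sum rate is at least twice that of the DF-CF region and of distributed decode-forward. For scalar Gaussian channels in which each relay reaches only its own destination, the bound is within $1.41$ bits of capacity for the common message and $2.41$ bits for each private message. These constants hold for all $K$, all gains, and every correlation of magnitude below one between the noises of a relay and its destination.
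\end{abstract}

\section{Introduction}
A wireless source often has to choose its code before it knows where its relay is. The position matters, because the two strategies of Cover and El Gamal \cite{CEG} suit different situations. \emph{Decode-and-Forward} (DF) needs a strong link into the relay, and \emph{Compress-and-Forward} (CF) needs a strong link out of it. The simultaneous relay channel (SRC) describes this uncertainty by a list of possible relay channels, or outcomes. Coding for the list amounts to coding for a broadcast relay channel (BRC) with one branch per outcome.

Behboodi and Piantanida \cite{BP10} showed that a single source code, based on Marton's construction \cite{Marton}, can serve one DF branch and one CF branch. The same region appears in \cite{BP13}, next to regions for two relays of the same type. For general networks with private messages, Kannan, Raja and Viswanath \cite{KRV} and Lim, Kim and Kim \cite{DDF} gave schemes that are approximately optimal under independent Gaussian noises. The guarantee for the latter scheme, distributed decode-forward (DDF), is half a bit per node, or $K+\hf$ bits per message for $K$ branches. Noisy network coding \cite{NNC} was merged with DDF for a single multicast message in \cite{LC}. A relay and a nearby destination may also hear the same interference, so that their noises are correlated \cite{ZJGC}. For one such relay channel, Zhou and Yu \cite{ZY} found the capacity within $\hf\log3$ bits. Without relays, Marton's region is now known to be suboptimal \cite{HLL}, and a characterization for two receivers with unbounded auxiliary alphabets is given in \cite{SS}. The gains obtained here come from the relays and are unrelated to these last two results.

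Both DF and CF have a weakness in a broadcast setting. The signal meant for one outcome interferes with the link from relay to destination in another. A DF relay can be instructed to precode against this interference, but it must decode. A CF relay need not decode, but its destination must extract the relay's codeword from the interference. We remove both requirements. The relay ties its next input to its last observation by linear checks, and the source applies the \emph{same} checks to its own contributions to these two signals. The destination recovers only a sum, and the message is read from a syndrome of that sum.

This leads to an inner bound for any number of branches (Theorem~\ref{thm:main}), which contains the region of \cite{BP10} (Corollary~\ref{cor:bp}). The bound is tight for private messages on a class of additive SRCs (Corollary~\ref{cor:add}), where shared checks can double the sum rate (Theorem~\ref{thm:sep} and Remark~\ref{rem:ex}). Its main application is the scalar Gaussian SRC with correlated noises. We determine the whole capacity region of this channel, common message included, within a gap that does not grow with the number of outcomes (Theorem~\ref{thm:gauss}).

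Several ingredients are borrowed. Decoding a sum from linear checks goes back to K\"orner and Marton \cite{KM}, and underlies compute-and-forward \cite{NG} and the coset codes of \cite{PP}. Precoding over the resulting finite-field channel is used in \cite{HC}, and modulo quantization at a relay with correlated noise in \cite{GDY}. Letting the source plan all blocks in advance, with auxiliary variables that imitate the received signals, comes from \cite{KRV,DDF}. Our analysis uses the random binning method of \cite{YAG} and a submodularity argument in the manner of \cite{ADT}.

Section II gives the definitions and the general results, and Section III proves them. Section IV treats the Gaussian channel.

\section{Problem Definitions and Main Results}
\subsection{Problem Definition}
A BRC with $K$ branches is a memoryless channel $P_{Y_1Z_1\cdots Y_KZ_K|XX_1\cdots X_K}$. The source sends $X$, relay $k$ sends $X_k$ and receives $Z_k$, and destination $k$ receives $Y_k$. The BRC is an SRC if the law of each pair $(Y_k,Z_k)$ depends only on $(x,x_k)$. Relay $k$ \emph{hears the source} if the law of $Z_k$ depends on $x$ for some fixed relay inputs. Alphabets are finite, except for the Gaussian channel of Section IV.

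Logarithms are binary, $C(x)=\hf\log(1+x)$ and $x^+=\max\{x,0\}$. A set used as a subscript denotes a tuple of random variables (RVs). For rates we write $R(S)=\sum_{k\in S}R_k$.

\begin{definition}[Code and capacity]
A code of length $n$ has independent uniform messages $M_0,\dots,M_K$ of rates $R_0,\dots,R_K$. The encoder maps them to $X^n$. The input of relay $k$ at time $t$ is a function of $Z_k^{t-1}$. Destination $k$ estimates $(M_0,M_k)$ from $Y_k^n$. The capacity region $\sC$ is the closure of the set of rate vectors for which the average error probability can be made to vanish at all destinations.
\end{definition}

\subsection{Coding Theorem for the Broadcast Relay Channel}
We call the source node $0$ and relay $k$ node $k$. As in \cite{BP10}, the letter $V$ marks what is settled before a block is sent, and $U$ marks what a relay learns or produces afterwards.

\begin{definition}[Layered strategy]\label{def:layer}
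A layered strategy consists of the following.
\begin{enumerate}[(i)]
\item A finite field $\F$ and a finite set of layers $\cJ=\cJ_0\cup\dots\cup\cJ_K$, where node $i$ takes part in the layers of $\cJ_i$. A layer is \emph{shared} if more than one node takes part in it.
\item For $j\in\cJ_i$, a pair $A_{ij}=(V_{ij},U_{ij})$ of random vectors over $\F$. Their lengths depend only on $j$ and may be zero. We put $D_j=\sum_{i:\,j\in\cJ_i}A_{ij}$.
\item A set $\cE_k\subseteq\cJ$ decoded by destination $k$, and a set $\cL_k\subseteq\cJ_0$ of unshared layers decoded by relay $k$. The set $\cL_k$ is empty unless relay $k$ hears the source.
\item A finite time-sharing RV $Q$ and a joint law
\[
P_Q\,P_{A_{0\cJ_0}X|Q}\prod_{k=1}^KP_{V_{k\cJ_k}X_k|V_{0\cL_k}Q}\;
P_{Y_1Z_1\cdots Y_KZ_K|XX_1\cdots X_K}\prod_{k=1}^KP_{U_{k\cJ_k}|U_{0\cL_k}O_k},
\]
where $O_k=(Q,V_{0\cL_k},V_{k\cJ_k},X_k,Z_k)$.
\item Check rates $\rho_j\ge0$ and message rates $r_j\ge0$. A layer with $r_j>0$ lies in $\cJ_0$, is assigned to one message, and is decoded by every destination that wants this message. The rate $R_m$ is the sum of the $r_j$ assigned to $M_m$.
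\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\sR$ be the closure of the set of rate vectors of layered strategies that satisfy, for $k=1,\dots,K$ and all nonempty $S$ in the ranges shown,
\begin{align}
\rho(S)+r(S)&<H(A_{0S}|Q), &&S\subseteq\cJ_0,\label{c1}\\
\rho(S)+r(S)&<H(V_{kS}|V_{0\cL_k}Q)+H(U_{kS}|U_{0\cL_k}O_k), &&S\subseteq\cJ_k,\label{c2}\\
\rho(S)&>H(V_{0S}|V_{0,\cL_k\setminus S}\,Q)+H(U_{0S}|U_{0,\cL_k\setminus S}\,O_k), &&S\subseteq\cL_k,\label{c3}\\
\rho(S)&>H(D_S|D_{\cE_k\setminus S}\,Y_kQ), &&S\subseteq\cE_k.\label{c4}
\end{align}
Then $\sR\subseteq\sC$. The same holds for the Gaussian channel of Section IV, with strategies whose inputs have second moment at most one.
\end{theorem}

Let $\Rsep\subseteq\sR$ be the region obtained when no layer is shared. Its strategies use the familiar operations: superposition and Marton coding at the source, and partial decoding and compression at the relays.

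\begin{corollary}[DF-CF region]\label{cor:bp}
Let $K=2$. Take finite RVs with law
$P_{V_0}P_{X_2}P_{X_1|V_0}P_{U_0|V_0}P_{U_1U_2|X_1U_0}P_{X|U_1U_2}$, followed by the channel and by $P_{\hat Z_2|X_2Z_2}$, such that
\begin{equation}
I(X_2;Y_2)\ge I(Z_2;\hat Z_2|X_2Y_2).\label{cf}
\end{equation}
Put $I_M=I(U_1X_1;U_2|U_0V_0)$ and
\begin{align*}
I_1&=\min\{I(U_0U_1;Z_1|X_1V_0),\,I(U_0U_1X_1V_0;Y_1)\}, & I_2&=I(U_0U_2V_0;\hat Z_2Y_2|X_2),\\
J_1&=\min\{I(U_1;Z_1|X_1U_0V_0),\,I(U_1X_1;Y_1|U_0V_0)\}, & J_2&=I(U_2;\hat Z_2Y_2|X_2U_0V_0).
\end{align*}
Then $\Rsep$ contains all nonnegative triples with
\begin{equation}\label{five}
\begin{gathered}
R_0+R_1\le I_1,\qquad R_0+R_2\le I_2,\qquad R_0+R_1+R_2\le I_1+J_2-I_M,\\
R_0+R_1+R_2\le J_1+I_2-I_M,\qquad 2R_0+R_1+R_2\le I_1+I_2-I_M.
\end{gathered}
\end{equation}
\end{corollary}

\begin{corollary}[private information]\label{cor:add}
Consider the SRC
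\[
Z_k=f_k(X)+N_k,\qquad Y_k=\big(d_k(X),\;X_k+e_k(X),\;N_k\big),\qquad k=1,\dots,K.
\]
Here $d_k,e_k,f_k$ are arbitrary maps into vector spaces over $\F$, the input $X_k$ ranges over a vector space of size $2^{\mu_k}$, and the noise $N_k$ has an arbitrary law that does not depend on the inputs. For $R_0=0$, both $\sR$ and $\sC$ equal the union over $P_X$ of the sets
\begin{equation}\label{add}
R(S)\le H\big(d_S(X),e_{S\setminus T}(X),f_{S\setminus T}(X)\big)+\mu(T)\quad\text{for all }T\subseteq S\subseteq\{1,\dots,K\}.
\end{equation}
\end{corollary}

\begin{remark}
The region $\mathscr{R}_{DF-CF}$ of \cite[Theorem II.1]{BP10} is \eqref{five} with $I(U_2;X_1|U_0V_0)$ subtracted from the second bound. Hence $\mathscr{R}_{DF-CF}\subseteq\Rsep$, for either assignment of roles to the relays. That term disappears because the source plans all blocks together, as in DDF. The next theorem shows what is lost when no layer is shared.
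\end{remark}

\begin{theorem}[upper bound without shared layers]\label{thm:sep}
Consider a finite or Gaussian SRC with $K=2$. Suppose that the law of $Y_1$ depends only on $x$, and that the law of $Z_2$ does not depend on the inputs. Suppose also that, for each $x_2$, the channel $X\to Y_1$ is a degraded version of $X\to Y_2$. Then all triples in $\Rsep$ satisfy
\[
R_0+R_1+R_2\le\sup I(XX_2;Y_2|Q),
\]
where the supremum is over admissible inputs that are independent given $Q$.
\end{theorem}

\begin{remark}[strict inclusion]\label{rem:ex}
Let $X=(X',X'')\in\F^2$ and $X_2\in\F$, let $N$ be uniform on $\F$, and let
\[
Y_1=Z_1=X',\qquad Z_2=X''+N,\qquad Y_2=(X_2+X',N).
\]
By Theorem~\ref{thm:sep}, the sum rate on the convex hull of $\Rsep$ is at most $\log|\F|$. By Corollary~\ref{cor:add}, $\sR$ contains $(0,\log|\F|,\log|\F|)$. Here the shared check is very simple. Relay 2 repeats its last observation, destination 2 obtains $X''_t+X'_{t+1}$, and the source chooses $X''_t$ so that this sum is a message symbol.

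DDF also stops at $\log|\F|$. Take the cut in \cite[Theorem 2]{DDF} that has relay 2 and both destinations on the receiving side, with auxiliaries $U,W_1,W_2$ for these nodes. Written with entropies, its condition is
\[
R_1+R_2\le H(X_2UW_1W_2)-H(X_2)-H(U|X_2Z_2)-H(W_1|Y_1)-H(W_2|Y_2).
\]
Since $Z_2$ is independent of $(X_2,U)$, the right side is at most $I(W_1W_2;X'N|X_2)\le\log|\F|$.
\end{remark}

\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}
We need two standard facts. The first is a linear version of the binning theorem of \cite{YAG}.

\begin{lemma}\label{lem:hash}
Let $A_1,\dots,A_L$ be random vectors over $\F$ and let $O$ be any RV. Take $n$ i.i.d.\ copies. Let $\Phi_l$ be independent uniformly random linear maps into $\F^{m_l}$, where $n^{-1}m_l\log|\F|\to\tau_l$. Suppose that $\tau(S)<H(A_S|O)$ for all nonempty $S$. Then the law of $(\Phi_lA_l^n)_l$ given $O^n$ and the maps tends to the uniform law in expected total variation.
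\end{lemma}
\begin{IEEEproof}
Fix a small $\eta>0$. Given $o^n$, delete from $P(\cdot|o^n)$ every tuple with $P(a_S^n|o^n)>2^{-n(H(A_S|O)-\eta)}$ for some nonempty $S$. The remaining mass $w$ tends to one in mean. Let $q$ be the image of the remaining measure, and let $G$ be the size of the joint range. Two tuples that agree exactly on the index set $S$ have the same image with probability $\prod_{l\notin S}|\F|^{-m_l}$. By Cauchy--Schwarz, averaging over the maps,
\[
\mathbb{E}\Big(\sum_v|q(v)-w/G|\Big)^2\le G\,\mathbb{E}\sum_vq(v)^2-w^2\le\sum_{S\ne\emptyset}2^{n(\tau(S)-H(A_S|O)+\eta+o(1))}\to0.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:sub}
Let $f$ be submodular with $f(\emptyset)=0$. Given finitely many sets $E_b$, let $E^{(t)}$ consist of the elements that lie in at least $t$ of them. Then $\sum_bf(E_b)\ge\sum_{t\ge1}f(E^{(t)})$. The inequality is reversed for supermodular $f$.
\end{lemma}
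\begin{IEEEproof}
Replace two incomparable sets by their union and intersection. This preserves multiplicities, does not increase $\sum f(E_b)$, and increases $\sum|E_b|^2$. The process therefore ends with a chain, which must be $(E^{(t)})$.
\end{IEEEproof}

Fix a strategy satisfying \eqref{c1}--\eqref{c4}, and let $\epsilon>0$ be at most the slack in every instance of \eqref{c4}. Choose an integer $\kappa$ with $(\kappa-1)\epsilon>\max_kH(D_{\cE_k})$. Then choose $B>2\kappa$ and a small $\eta<\epsilon/(B+1)$. We use $B+1$ blocks of length $n$, and write $X(b)$ for the sequence of $X$ in block $b$, and similarly for other RVs. For $1\le b\le B$ define the \emph{words}
\[
A_{ij}[b]=\big(U_{ij}(b),V_{ij}(b+1)\big),\qquad D_j[b]=\sum_iA_{ij}[b].
\]

\textit{Code Generation:} The following are drawn independently and revealed to all nodes.
\begin{enumerate}[(i)]
\item I.i.d.\ sequences $Q(1),\dots,Q(B+1)$.
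\item For each $j$ and $b\le B$, a uniformly random linear map $\Phi_{jb}$ on words. It has $\lceil n\rho_j/\log|\F|\rceil$ \emph{check rows} and $\lceil nr_j/\log|\F|\rceil$ \emph{message rows}. All nodes of layer $j$ use this one map.
\item For each $i$, $j\in\cJ_i$ and $b\le B$, a uniform offset $F_{ijb}$ with one entry per row of $\Phi_{jb}$.
\end{enumerate}
If $r_j>0$, the data of layer $j$ are encoded into a Reed--Solomon codeword $(c_{j1},\dots,c_{jB})$ of dimension $B-2\kappa$. Each symbol is a vector with one entry per message row, regarded as an element of an extension field. This code exists for large $n$ and corrects $\kappa$ errors.

\textit{Encoding Part:}
\begin{enumerate}[(i)]
\item The source draws $(A_{0\cJ_0}(b),X(b))$ for all $B+1$ blocks at once. It uses their product law given the $Q$ sequences, conditioned on
$\Phi_{jb}A_{0j}[b]=F_{0jb}+(0,c_{jb})$ for all $j\in\cJ_0$ and $b\le B$.
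\item In a preamble, the source sends $V_{0\cL_k}(1)$ to each relay with $\cL_k\neq\emptyset$, using a point-to-point code while the relay inputs are held fixed. These relays hear the source, so this takes $O(n)$ symbols, uniformly in $B$, with vanishing error. Each relay then draws $(V_{k\cJ_k}(1),X_k(1))$ from its product law.
\item After block $b\le B$, relay $k$ decodes the words $A_{0j}[b]$, $j\in\cL_k$. It then draws $(U_{k\cJ_k}(b),V_{k\cJ_k}(b+1),X_k(b+1))$ from the product law given
\begin{equation}\label{know}
\big(O_k(b),\,U_{0\cL_k}(b),\,V_{0\cL_k}(b+1),\,Q(b+1)\big),
\end{equation}
conditioned on $\Phi_{jb}A_{kj}[b]=F_{kjb}$ for all $j\in\cJ_k$.
\end{enumerate}
A node whose conditioning event has probability zero acts arbitrarily. Otherwise linearity gives
\begin{equation}\label{syn}
\Phi_{jb}D_j[b]=\sum_iF_{ijb}+(0,c_{jb}).
\end{equation}

\textit{Decoding Part:} Let $W$ be a tuple of finite RVs and let $O$ be side information. Call $w^n$ \emph{plausible} given $o^n$ if
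\[
P(w_E^n|w_{E^c}^n,o^n)\ge2^{-n(H(W_E|W_{E^c}O)+\eta)}
\]
for every set $E$ of components. An i.i.d.\ sequence is plausible with probability tending to one. At most $2^{n(H(W_E|W_{E^c}O)+\eta)}$ plausible sequences agree with a given one outside $E$.
\begin{enumerate}[(i)]
\item Relay $k$ looks for words $(A_{0j}[b])_{j\in\cL_k}$ that are plausible given $(O_k(b),Q(b+1))$ and satisfy the check rows of \eqref{syn}.
\item Destination $k$ treats the $V$ part and the $U$ part of each $D_j$, $j\in\cE_k$, as separate components. It picks any candidate for $(D_{\cE_k}(b))_{b\le B+1}$ that is plausible in each block given $(Y_k(b),Q(b))$ and satisfies the check rows of \eqref{syn}. It reads estimates of the $c_{jb}$ from the message rows and decodes the Reed--Solomon codes.
\end{enumerate}

\textit{Error Analysis:} Let a genie give the relays the preamble data and, after each decision, the correct words. This does not change the probability that some error occurs. We compare this system with an \emph{ideal} one. There, all sequences are i.i.d.\ with the law of Definition~\ref{def:layer}, independently of the maps, and the offsets are \emph{defined} by the encoding equations.

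The ideal system can be generated in the same order as the real one. Each node first draws its offsets from their conditional law given the maps and its knowledge. It then draws its sequences exactly as in the real system. The two systems thus differ only in the kernels that produce the offsets. Their total variation distance is at most the sum, over these kernels, of the distance to the uniform law, averaged under the ideal system.

For relay $k$ after block $b$, this distance vanishes by Lemma~\ref{lem:hash} with side information \eqref{know}, by \eqref{c2} and the independence of the blocks. For the source, apply Lemma~\ref{lem:hash} to the words indexed by $(j,b)$, taking one symbol from each block as a single letter. A nonempty set of indices is a family $S_1,\dots,S_B\subseteq\cJ_0$. With $S_0=S_{B+1}=\emptyset$, its entropy is
\[
\sum_{b=1}^{B+1}H(V_{0S_{b-1}}U_{0S_b}|Q)\ge\sum_{t\ge1}H(A_{0S^{(t)}}|Q)>\sum_{t\ge1}(\rho+r)(S^{(t)})=\sum_{b=1}^B(\rho+r)(S_b).
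\]
The first step is Lemma~\ref{lem:sub}, since $V_{0j}$ and $U_{0j}$ occur equally often. The second is \eqref{c1}. So this distance also vanishes.

It remains to bound the errors in the ideal system. There the true sequences satisfy \eqref{syn} and are plausible with high probability. A fixed wrong word of layer $j$ passes its checks with probability at most $2^{-n\rho_j}$, independently over $(j,b)$. At relay $k$, the expected number of accepted candidates that are wrong exactly on $S\subseteq\cL_k$ therefore vanishes by \eqref{c3}, for small $\eta$.

At destination $k$, classify the candidates by the sets $S_b\subseteq\cE_k$ of layers whose $b$th word is wrong, $1\le b\le B$. Let $S^{(t)}$ be formed from these $B$ sets. For a set $E$ of components, let $g(E)$ be its entropy given the other components and $(Y_k,Q)$. The function $g$ is supermodular. Put $S_0=S_{B+1}=\cE_k$, and let $E_b$ consist of the $V$ parts of $S_{b-1}$ and the $U$ parts of $S_b$. In block $b$ the candidate is correct outside $E_b$. By Lemma~\ref{lem:sub},
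\[
\sum_{b=1}^{B+1}g(E_b)\le H(D_{\cE_k})+\sum_{t\ge1}H\big(D_{S^{(t)}}\big|D_{\cE_k\setminus S^{(t)}}Y_kQ\big).
\]
The class has at most $2^{n\sum_b(g(E_b)+\eta)}$ plausible members. Each passes the checks with probability at most $2^{-n\sum_t\rho(S^{(t)})}$. If $S^{(\kappa)}\ne\emptyset$, then by \eqref{c4} the expected number of accepted members is at most
\[
2^{n(H(D_{\cE_k})+\epsilon-\kappa\epsilon)}\to0.
\]
The number of classes does not depend on $n$. With high probability, then, every layer has fewer than $\kappa$ wrong words, and the Reed--Solomon decoders succeed.

Fixing the common randomness and the private randomness of the nodes gives a deterministic code. Its rates are $R_m(B-2\kappa)/(B+O(1))$, and we let $B\to\infty$.

In the Gaussian case a node sends zeros in place of any block with power above $1+\eta$. This has vanishing probability in the ideal system. Appending a fraction $\eta$ of idle symbols restores the power constraint, and we let $\eta\to0$. No other step requires finite inputs or outputs. \hfill\IEEEQED

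\subsection{Proof of Corollary \ref{cor:bp}}
Suppose first that \eqref{cf} and \eqref{five} are strict. Then $I_1>0$, so relay 1 hears the source. Embed all alphabets in vector spaces and use the unshared layers
\[
A_{00}=(V_0,U_0),\quad A_{01}=\big((V_0,X_1),(U_0,U_1)\big),\quad A_{02}=\big(V_0,(U_0,U_2)\big),\quad A_{23}=(X_2,\hat Z_2).
\]
Take $\cL_1=\cE_1=\{0,1\}$, $\cL_2=\emptyset$, $\cE_2=\{0,2,3\}$, $r_j=R_j$ for $j\le2$, and $r_3=0$. By \eqref{cf} we can choose
\[
H(X_2\hat Z_2|Y_2)<\rho_3<H(X_2)+H(\hat Z_2|X_2Z_2).
\]
This gives \eqref{c2}. By the chain rule, it also lets us condition on $(X_2,\hat Z_2)$ when checking \eqref{c4} for layers 0 and 2. Write
\[
\rho_0=H(U_0V_0)-t_0,\qquad\rho_1=H(U_1X_1|U_0V_0)-t_1,\qquad\rho_2=H(U_2|U_0V_0)-t_2,
\]
and put $\Sigma=R_0+R_1+R_2+I_M$. Recall that $X_1$ and $U_0$ are independent given $V_0$. Conditions \eqref{c3} and \eqref{c4} then follow from
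\[
\rho_0>0,\qquad t_k<J_k,\qquad t_0+t_k<I_k\quad(k=1,2),
\]
and \eqref{c1} follows from
\[
R_0<t_0,\qquad R_0+R_k<t_0+t_k\quad(k=1,2),\qquad\Sigma<t_0+t_1+t_2.
\]
Take $t_k$ slightly below $\min\{J_k,I_k-t_0\}$. The conditions on $t_0,t_1,t_2$ are met if
\[
\max\{R_0,\;R_0+R_1-J_1,\;R_0+R_2-J_2,\;\Sigma-J_1-J_2\}<t_0<I_1+I_2-\Sigma.
\]
This interval is nonempty. For the four terms on the left, use respectively the fifth inequality of \eqref{five}, the first plus the fourth, the second plus the third, and the third plus the fourth. Finally, appending independent uniform symbols to $U_0$ makes $\rho_0$ positive and changes no mutual information in \eqref{five}.

Now let a nonzero triple satisfy \eqref{five}. If $I_1,I_2>0$, shrinking the triple slightly makes \eqref{five} strict. If $I_2=0$, then $R_0=R_2=0$ and $R_1\le\min\{I_1,J_1\}$. In this case use only layers 0 and 1, with $\cE_2=\emptyset$ and $t_0$ small. If $I_1=0$, then $R_0=R_1=0$ and
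\[
R_2\le J_2-I(X_1;U_2|U_0V_0)\le I(U_2;\hat Z_2Y_2|X_2Q),\qquad Q=(U_0,V_0,X_1).
\]
In this case use the source layer $U_2$ and layer 3. Conditioning on $Q$ preserves \eqref{cf}, since it cannot decrease the left side or increase the right side.

Suppose lastly that \eqref{cf} holds with equality. If its right side is positive, erase $\hat Z_2$ with a small probability and use continuity. If it is zero, $\hat Z_2$ adds no information about the source variables. Then drop layer 3 and include $X_2$ in $Q$, which leaves \eqref{c1} unchanged and can only relax the conditions of branch 1. \hfill\IEEEQED

\subsection{Proof of Corollary \ref{cor:add}}
Let \eqref{add} hold, and take $\cL_k=\emptyset$. Destination $k$ decodes two layers. The first is the source layer $U=d_k(X)$, with target rate $x_k=(R_k-\mu_k)^+$. The second is shared and has target rate $y_k=\min\{R_k,\mu_k\}$. Its contributions are
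\[
\text{source: }\big(e_k(X),\,(d_k(X),-f_k(X))\big),\qquad\text{relay $k$: }\big(X_k,\,(0,Z_k)\big),
\]
with $X_k$ uniform. Omit layers of target rate zero. Give each remaining layer check rate $\epsilon$ and a message rate $2\epsilon$ below its target.

In both layers $D_j$ is a function of $Y_k$, so \eqref{c4} holds. Condition \eqref{c2} holds because $y_k\le\mu_k$. For \eqref{c1}, take the first layers of the users in $S_1$ and the second layers of the users in $S_2$. Put $S=S_1\cup S_2$ and $T=S_1\setminus S_2$. Then
\[
x(S_1)+y(S_2)\le R(S)-\mu(T)\le H\big(d_S(X),e_{S_2}(X),f_{S_2}(X)\big),
\]
and the right side is the entropy of the corresponding source contributions.

For the converse, fix $T\subseteq S$ and condition on all the noise sequences, which are independent of the messages. For $k\in S\setminus T$, the sequences $d_k(X),e_k(X),f_k(X)$ determine $Z_k^n$, hence $X_k^n$, hence $Y_k^n$. For $k\in T$, the output $Y_k^n$ is determined by the sequence $d_k(X)$ and $n\mu_k$ further bits. Fano's inequality and the concavity of entropy give \eqref{add} for the time-averaged law of $X$, which is the same for all $(S,T)$. \hfill\IEEEQED

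\subsection{Proof of Theorem \ref{thm:sep}}
Take a strategy without shared layers. All entropies below are conditioned on $Q$. Relay 2 does not hear the source, so $\cL_2=\emptyset$; indeed \eqref{c1} and \eqref{c3} would otherwise conflict at $S=\cL_2$. Hence $(V_{2\cJ_2},X_2)$ is independent of the source variables. Let $P_k=\cE_k\cap\cJ_0$ and $W_k=A_{0P_k}$.

We apply \eqref{c4} twice, expand by the chain rule with the $U$ parts of the relays last, and subtract \eqref{c2} for the relay layers involved. By the factorization in Definition~\ref{def:layer}, the $U$ parts of a relay contribute at least as much to \eqref{c4} as to \eqref{c2}. The same is true of its $V$ parts whenever its input does not affect the destination in question. Only the $V$ parts of relay 2 at destination 2, which we call $V$, are an exception.

At destination 2, with $S=\cE_2$, this gives
\[
\rho(P_2)\ge H(W_2V|Y_2)-H(V)=H(W_2)-I(W_2V;Y_2)\ge H(W_2)-I(W_2X_2;Y_2).
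\]
At destination 1, with $S=\cE_1\setminus P_2$, it gives $\rho(P_1\setminus P_2)\ge H(W_1|W_2Y_1)$. All messages are carried by $P_1\cup P_2$, so \eqref{c1} yields
\begin{align*}
R_0+R_1+R_2&\le H(W_1W_2)-\rho(P_1\cup P_2)\le I(X;Y_1|W_2)+I(W_2X_2;Y_2)\\
&\le I(X;Y_2|W_2X_2)+I(W_2X_2;Y_2)=I(XX_2;Y_2).
\end{align*}
The last inequality uses degradedness and the independence of $X_2$ and $(W_2,X)$. \hfill\IEEEQED

\section{Application Example: The Gaussian BRC}
Consider the real Gaussian SRC
\[
Z_k=\alpha_kX+\tilde N_k,\qquad Y_k=\beta_kX+\gamma_kX_k+N_k,\qquad k=1,\dots,K.
\]
Every input has average power at most one. The pair $(\tilde N_k,N_k)$ is centered Gaussian with unit variances and correlation $\omega_k\in(-1,1)$. The model of \cite{BP10} is the case $K=2$ with independent noises. As in \cite{ZJGC}, it is convenient to whiten the noises. Put $\sigma_k=(\alpha_k-\omega_k\beta_k)/\sqrt{1-\omega_k^2}$. Relay $k$ can compute
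\begin{equation}\label{white}
Z_k'=\frac{Z_k+\omega_k\gamma_kX_k}{\sqrt{1-\omega_k^2}}=\frac{\omega_k}{\sqrt{1-\omega_k^2}}\,Y_k+\sigma_kX+N_k',
\end{equation}
where $N_k'$ is standard Gaussian and independent of $N_k$. Let
\[
b_k=\beta_k^2,\qquad c_k=\gamma_k^2,\qquad s_k=\sigma_k^2,\qquad g_k=b_k+s_k.
\]

\begin{theorem}\label{thm:gauss}
Let $\sO$ be the set of nonnegative rate vectors such that
\begin{align}
R_0+R_k&\le C\big((\sqrt{b_k}+\sqrt{c_k})^2\big),\label{o1}\\
R_0+R(S)&\le C(\theta)+\sum_{k\in S:\,g_k>\theta}C(c_k+b_k/\theta)\label{o2}
\end{align}
for all $k$, all $\theta>0$ and all nonempty $S\subseteq\{1,\dots,K\}$. Then $\sC\subseteq\sO$. Moreover, for every vector in $\sO$,
\[
\Big((R_0-\hf\log7)^+,\;(R_1-\hf\log28)^+,\dots,(R_K-\hf\log28)^+\Big)\in\sR .
\]
\end{theorem}

The following lemma lets us use real-valued layers.

\begin{lemma}\label{lem:real}
Consider a strategy with constant $Q$ and all $\cL_k$ empty, in which the $A_{ij}$ are real vectors, jointly Gaussian with the inputs and outputs. Suppose that \eqref{c1}, \eqref{c2} and \eqref{c4} hold with finite differential entropies $h$ in place of $H$, for real numbers $\rho_j$ of either sign. Then its rate vector lies in $\sR$.
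\end{lemma}
\begin{IEEEproof}
Replace each coordinate $a$ by $\lfloor a/\Delta\rfloor$. Add $\log(1/\Delta)$ to $\rho_j$ for each coordinate of layer $j$, so that $\rho_j>0$ for small $\Delta$. A vector $A$ with $d$ coordinates satisfies $H(\lfloor A/\Delta\rfloor\,|O)\ge h(A|O)+d\log(1/\Delta)$. Thus \eqref{c1} and \eqref{c2} persist, even if $O_k$ is left unquantized.

The new sums $\tilde D_j$ satisfy $\Delta\tilde D_j=D_j+O(\Delta)$. Add to $\tilde D_S$ an independent vector uniform on the unit cube, which turns its conditional entropy into a differential entropy. Scale by $\Delta$, and subtract the best linear estimator of $D_S$ from $(D_{\cE_k\setminus S},Y_k)$, evaluated at $(\Delta\tilde D_{\cE_k\setminus S},Y_k)$. As $\Delta\to0$, the covariance of the result tends to the conditional covariance of $D_S$. The Gaussian maximum entropy bound gives
\[
H(\tilde D_S|\tilde D_{\cE_k\setminus S}Y_k)\le h(D_S|D_{\cE_k\setminus S}Y_k)+d\log(1/\Delta)+o(1),
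\]
where $d$ is the dimension of $D_S$. So \eqref{c4} persists for small $\Delta$.

Fix such a $\Delta$ and reduce all integers modulo a prime $p$. This commutes with addition. The integer RVs have finite entropy, so all the entropies converge to their unreduced values as $p\to\infty$. A large $p$ gives a strategy over $\F_p$.
\end{IEEEproof}

\subsection{Achievable rates for private information}
Fix a vector in $\sO$. From \eqref{o1}, and from \eqref{o2} with $S=\{k\}$ and $\theta\downarrow g_k$,
\begin{equation}\label{lam}
2^{2(R_0+R_k)}\le\Lambda_k:=\min\{2(1+b_k+c_k),\,1+g_k\}.
\end{equation}
Put $\nu=2^{-2R_0}$, $c_k'=\min\{c_k,\nu\Lambda_k/4\}$ and $\bar b_k=b_k/(1+c_k')$. Split the signals into independent Gaussian common and private parts,
\[
X=X_c+X_p,\qquad\gamma_kX_k=X_{kc}+X_{kp},
\]
with variances $1-\nu$, $\nu$, $c_k-c_k'$ and $c_k'$ respectively. Write $\ell(v)=\hf\log(2\pi ev)$. All RVs named $\xi$ are independent standard Gaussians.

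By the chain rule, \eqref{c4} may be verified for the common layers first, and then for each private layer given the common ones. The common layers are described in the next subsection. They supply $X_c$ and $X_{kc}$ to destination $k$, unless these signals are switched off. We may therefore condition on $X_c$ and on
\[
\bar Y_k=Y_k-\beta_kX_c-X_{kc}=\beta_kX_p+X_{kp}+N_k.
\]
Message $M_k$ uses two layers, both decoded by destination $k$.

\textit{Direct layer:} Only the source takes part, with $U=\beta_kX_p+\sqrt{1+c_k'}\,\xi_{k0}$. The difference $U-\bar Y_k$ has variance $2+2c_k'$. So the check rate $\ell(2+2c_k')+\epsilon$ satisfies \eqref{c4}. The message rate is $x_k-\hf-2\epsilon$, where
\[
x_k=\begin{cases}\big(R_k-\hf\log(2+2c_k)\big)^+&\text{if }c_k'=c_k,\\ 0&\text{otherwise.}\end{cases}
\]

\textit{Shared layer:} The contributions are
\[
\text{source: }(\beta_kX_p+\xi_{k1},\;-\sigma_kX_p+\xi_{k2}),\qquad\text{relay $k$: }(X_{kp},\;Z_k'+\xi_{k3}).
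\]
By \eqref{white}, their sum differs from a vector known to the destination by $(\xi_{k1}-N_k,\;N_k'+\xi_{k2}+\xi_{k3})$. So the check rate $\ell(2)+\ell(3)+\epsilon$ satisfies \eqref{c4}. The message rate is $y_k-\hf\log6-2\epsilon$, where
\[
y_k=\min\{R_k,(\hf\log c_k')^+\}.
\]

A layer whose message rate is not positive is omitted. If the shared layer is kept, then $y_k\le\hf\log c_k'$, so its two rates add up to less than $\ell(c_k')+\ell(1)$. This is \eqref{c2}.

To verify \eqref{c1}, we claim that for every $\theta\ge0$,
\begin{equation}\label{thr}
\sum_{k:\,\bar b_k\le\theta}x_k+\sum_{k:\,g_k\le\theta}y_k\le C(\nu\theta).
\end{equation}
The left side is nondecreasing, so it suffices to treat $\theta>0$. Let $T=\{k:\bar b_k\le\theta<g_k,\ x_k>0\}$ and $S=T\cup\{k:g_k\le\theta\}$. If $S$ is empty, the left side is zero. For $k\in T$ we have $c_k'=c_k$, hence $b_k/\theta\le1+c_k$, hence $x_k\le R_k-C(c_k+b_k/\theta)$. For every $k$ we have $x_k+y_k\le R_k$. By \eqref{o2}, the left side of \eqref{thr} is at most
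\[
R(S)-\sum_{k\in T}C(c_k+b_k/\theta)\le C(\theta)-R_0=\hf\log(\nu+\nu\theta)\le C(\nu\theta),
\]
which proves the claim.

The source's contribution to a direct layer is an observation of $X_p$ with signal-to-noise ratio $\nu\bar b_k$. For a shared layer the ratio is $\nu g_k$. Take any nonempty set of private layers and let $\nu\theta$ be their largest ratio. The joint entropy of the contributions is at least the entropy of their $\xi$ terms plus $C(\nu\theta)$. Their total rate $\rho+r$ is less than the entropy of the same $\xi$ terms plus the sum of their $x_k$ and $y_k$. Hence \eqref{thr} gives \eqref{c1}.

As $\epsilon\to0$, message $M_k$ gets the rate $(x_k-\hf)^++(y_k-\hf\log6)^+$. There are three cases.
\begin{enumerate}[(i)]
\item If $c_k'<c_k$, then \eqref{lam} gives $R_k\le\hf\log(\nu\Lambda_k)=\hf\log c_k'+1$. So $y_k\ge R_k-1$, and the loss is at most $\hf\log24$.
\item If $y_k=R_k$, the loss is at most $\hf\log6$.
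\item Otherwise $c_k'=c_k$ and $y_k=(\hf\log c_k)^+$. The loss is at most $\hf\log\dfrac{4(1+c_k)}{\max\{1,c_k/6\}}\le\hf\log28$.
\end{enumerate}

\subsection{Lower bound on the common rate}
If $R_0\le\hf\log7$, switch off $X_c$ and all the $X_{kc}$. Otherwise fix $0<r_0<R_0-\hf\log7$. All destinations decode the source layer $U=X_c$, with message rate $r_0$ and check rate $h(X_c)-r_0-\epsilon$. Since $X_c$ is independent of the private contributions, \eqref{c1} continues to hold.

Destination $k$ also decodes an unshared layer of relay $k$, namely
\[
(X_{kc},\hat Z_k),\qquad\hat Z_k=Z_k'+\sqrt{1+\nu s_k}\,\xi_{k4},
\]
with check rate $h(X_{kc})+\ell(1+\nu s_k)-\epsilon$. The right side of \eqref{c2} is additive over the two layers of this relay, so \eqref{c2} holds. Put $\delta_k=I(Z_k';\hat Z_k|X_cX_{kc}Y_k)$. By \eqref{white}, $\delta_k\le\hf$. For small $\epsilon$, condition \eqref{c4} for the two common layers follows from
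\begin{equation}\label{com}
r_0<I(X_c;Y_k\hat Z_k|X_{kc}),\qquad r_0<I(X_cX_{kc};Y_k)-\delta_k,\qquad\delta_k<I(X_{kc};Y_k|X_c).
\end{equation}

For the first inequality, let $u=\nu(1+g_k)$. Then $u\ge1$ by \eqref{lam}, and $c_k'\le u/4$. Given $X_{kc}$, the pair $(Y_k,\hat Z_k)$ observes $X$ with signal-to-noise ratio
\[
\psi=\frac{b_k}{1+c_k'}+\frac{s_k}{2+\nu s_k}\ge\frac{g_k}{2+u}.
\]
Therefore
\[
I(X_c;Y_k\hat Z_k|X_{kc})=\hf\log\frac{1+\psi}{1+\nu\psi}\ge\hf\log\frac{2+u+g_k}{2+u+\nu g_k}\ge\hf\log\frac{1+g_k}{4u}=R_0-1>r_0.
\]
For the second, let $m=1+b_k+c_k$. Then $1\le2\nu m$ by \eqref{lam}, and $c_k'\le\nu m/2$. Hence $1+\nu b_k+c_k'\le\frac72\nu m$, and
\[
I(X_cX_{kc};Y_k)-\delta_k\ge\hf\log\frac{m}{1+\nu b_k+c_k'}-\hf\ge R_0-\hf\log7>r_0.
\]
The third inequality may fail, as it does when $c_k'=c_k$. In that case
\[
I(X_c;Y_k)=I(X_cX_{kc};Y_k)-I(X_{kc};Y_k|X_c)\ge I(X_cX_{kc};Y_k)-\delta_k>r_0.
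\]
We then omit the unshared layer of relay $k$ and switch off $X_{kc}$. This does not decrease $I(X_c;Y_k)$, so \eqref{c4} holds for the layer $X_c$ alone.

Each coordinate of a retained layer contains an independent Gaussian term of positive variance, and $Y_k$ contains the further noise $N_k$. All the differential entropies are thus finite. Lemma~\ref{lem:real} completes the direct part of Theorem~\ref{thm:gauss}.

\subsection{Upper bound}
Inequality \eqref{o1} is the cut-set bound at destination $k$ \cite{CEG}. For \eqref{o2}, note that the error probability of a branch depends only on its own noises. As in Sato's bound \cite{Sato}, we may couple the branches as we like.

Let $G=\sqrt\theta X+N_0$, with $N_0$ standard Gaussian. If $g_k\le\theta$, the pair $(\beta_kX+N_k,\sigma_kX+N_k')$ can be produced from $G$. To do so, add to $vG/\sqrt\theta$ an independent Gaussian vector of covariance $I-vv^{\mathsf T}/\theta$, where $v=(\beta_k,\sigma_k)^{\mathsf T}$. This pair determines $Z_k$, so an observer of $G^n$ can run relay $k$ and decoder $k$.

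Give the branches in $T=\{k\in S:g_k>\theta\}$ noises independent of each other and of $N_0$. Then $(M_0,M_S)$ can be decoded from $(G^n,Y_T^n)$. By Fano's inequality, and since the noises at time $t$ are independent of the messages, the past and the current inputs,
\[
n(R_0+R(S))-o(n)\le\sum_{t=1}^n\Big[h(G_t)-\ell(1)+\sum_{k\in T}\big(h(Y_{kt}|G_t)-\ell(1)\big)\Big].
\]
The RV $Y_{kt}-\beta_kG_t/\sqrt\theta=\gamma_kX_{kt}+N_{kt}-\beta_kN_{0t}/\sqrt\theta$ has second moment $c_k\mathbb{E}X_{kt}^2+1+b_k/\theta$. The Gaussian entropy bound, concavity and the power constraints give \eqref{o2}. This completes the proof of Theorem~\ref{thm:gauss}. \hfill\IEEEQED

\subsection{Numerical Results and Discussion}
Suppose that outcome $k$ has probability $p_k$. The figure of merit in \cite{BP10} is the expected rate $R_0+\sum_kp_kR_k$. By Theorem~\ref{thm:gauss}, its maximum over $\sR$ is within $\log14<3.81$ bits of its maximum over $\sC$, for any number of outcomes and any prior. The private gap $\hf\log28<2.41$ is below the DDF guarantee of $K+\hf$ bits for every $K\ge2$. For $K=1$ the constant of \cite{ZY} is smaller than ours.

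No constant gap is possible for $\Rsep$. Take $K=2$, any $\alpha_1$ and $\omega_1$, and
\[
\beta_1=\beta_2=\gamma_2=\sqrt P,\qquad\gamma_1=\alpha_2=0,\qquad\omega_2^2=\frac{1+P}{2+P}.
\]
Relay 2 then observes only noise that is correlated with the noise of its destination, and $C(g_2)=2C(P)$. Theorem~\ref{thm:sep} bounds the sum rate of $\Rsep$ by $C(2P)$.

On the other hand, $(0,C(P),C(P))$ lies in $\sO$. Condition \eqref{o1} is clear. Condition \eqref{o2} holds for $S=\{1\}$ because $g_1\ge P$ and $C(\theta)+C(P/\theta)\ge C(P)$. If $2\in S$, then either $\theta<g_2$ and user 2 adds at least $C(P)$ to the right side, or $C(\theta)\ge2C(P)$. So $\sR$ reaches a sum rate of at least $2C(P)-\log28$.

At $P=10^4$ this exceeds $8.4$ bits, against at most $7.2$ bits for $\Rsep$. At $P=10^6$ the figures are $15.1$ and $10.5$. As $P\to\infty$, and with it $|\omega_2|\to1$, the difference between the two bounds is unbounded and their ratio tends to two.

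\section{Summary and Discussions}
We extended the DF-CF inner bound to any number of channel outcomes and enlarged it by letting the source and the relays share linear checks. A relay can then forward a signal that it cannot decode, through interference that it does not know, while the source compensates for that interference in advance. The resulting region is exact for private messages on the additive SRCs of Corollary~\ref{cor:add}. On the scalar Gaussian SRC it is within a gap that depends on neither the gains, the noise correlations nor the number of outcomes.

We have no cardinality bounds for $\sR$, and we do not claim that it equals the capacity region of a general BRC. Our comparisons concern the single-letter forms of the earlier regions. Theorem~\ref{thm:main} allows a relay to interfere with other branches, but Theorem~\ref{thm:gauss} does not. It would be useful to know for which cross links, and for which multiple-antenna branches, a gap independent of $K$ remains possible.

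\end{document}
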